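# STABLE LOCAL OPTIMALITY AND NASH EQUILIBRIUM BY PROXIMAL CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of Rockafellar's implicit function theorem with local optimality, together with its second-order criterion, for a $\mathcal C^2$ objective on a fixed closed convex subset of $\mathbb R^n$. A single contraction yields the existence, uniqueness, Lipschitz continuity and optimality of the perturbed solutions. The version for Nash equilibrium follows when every agent satisfies the strong second-order condition. Without that hypothesis the equivalence originally asserted for games fails in both directions, as two examples show.

**Keywords:** *Nash equilibrium, tilt stability, full stability, proximal mappings, variational inequalities, second-order conditions*

## 1 Introduction

When the data of a game are perturbed, two things have to be checked before an equilibrium can be called stable. The agents' first-order conditions should keep a locally unique solution, and that solution should still give each agent a local minimum. Rockafellar [18] studied whether both can be read off from the quadratic expansions of the objectives. His central result is an implicit function theorem with local optimality for one agent, proved jointly with an exact second-order criterion [18, Theorems 2.2 and 2.5]. It is then carried over to games [18, Theorem 3.4].

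The proof in [18] specializes the characterizations of tilt stability [15] and full stability [9] for prox-regular functions. A shorter route to the former was found by Drusvyatskiy, Mordukhovich and Nghia [4], and the latter was reworked in [13]. Recent treatments include [2], [5] and [19]. These works cover more general problems than ours, and they rely on the theory of uniform quadratic growth or of variational convexity.

We prove [18, Theorems 2.2 and 2.5] at full strength without either theory, and without prox-regularity, Ekeland's principle or coderivative calculus. Apart from elementary calculus and convexity, we use only Banach's fixed point theorem and, for the second-order criterion, Rademacher's theorem. The idea is that stability makes a proximal gradient step a contraction on a small ball. That step strictly lowers the objective except at its fixed point, so the fixed point is the only possible minimizer.

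The statement for games, [18, Theorem 3.4], cannot be proved as it stands, because it is false. In Section 3 we give counterexamples and prove it under the added hypothesis that each agent satisfies the strong second-order condition. When there is at least one parameter, we also show that this hypothesis is necessary for the quadratic expansions to guarantee stability.

Throughout, $C\subset\mathbb R^n$ is closed and convex, and $N_C(x)$ is its normal cone at $x$, empty for $x\notin C$. The parameter is $p\in\mathbb R^d$, and the reference pair $(\bar p,\bar x)$ is translated to $(0,0)$. Matrices carry the operator norm, and $\Delta$ denotes the difference between two values of a variable. We keep the terminology of [18].

**Definition 1.1** (strong metric regularity). *A set-valued mapping $M$ with $0\in M(0)$ is strongly metrically regular if there are neighborhoods $W$ and $X$ of the origins such that, for $\pi\in W$, the set $M(\pi)\cap X$ is a single point depending Lipschitz continuously on $\pi$. This point defines the implicit function of $M$.*

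Here $X$ can be replaced by any smaller neighborhood at the cost of shrinking $W$.

We use the *contraction principle* in the following form. Let $T(\pi,x)$ be Lipschitz continuous near $(0,0)$, with constant $L$ in $\pi$ and constant $\theta<1$ in $x$, and let $T(0,0)=0$. Then $|T(\pi,x)|\le L|\pi|+\theta|x|$. Hence, given a small closed ball $X$ around $0$, the mapping $T(\pi,\cdot)$ takes $X$ into itself for all $\pi$ near $0$. By Banach's theorem it has exactly one fixed point in $X$, and these fixed points satisfy $(1-\theta)|\Delta x|\le L|\Delta\pi|$.

This already settles the first-order theory, which is needed only in Section 3. Let $F(p,x)$ be a $\mathcal C^1$ mapping with $-F(0,0)\in N_C(0)$, and let $\bar F$ be its first-order expansion at $(0,0)$. Put

$$E^*(v,p)=\{x\mid v\in F(p,x)+N_C(x)\},\qquad \bar E^*(v,p)=\{x\mid v\in \bar F(p,x)+N_C(x)\},\tag{1.1}$$

along with $E=E^*(0,\cdot)$, $\bar E=\bar E^*(0,\cdot)$ and $\bar E_0=\bar E^*(\cdot,0)$. Lower-case letters denote the implicit functions. The next result and its proof go back to Robinson [16]; see [3, Section 2B] and [18, Theorems 1.3 and 3.1].

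**Theorem 1.2** (linearization of variational inequalities). *If one of $E^*$, $\bar E^*$, $\bar E_0$ is strongly metrically regular, then all five mappings are, and*

$$\bar e^*(v,p)=\bar e_0\big(v-\nabla_pF(0,0)p\big),\qquad e^*(v,p)=\bar e^*(v,p)+o(|(v,p)|).\tag{1.2}$$

**Proof.** Fixing a parameter at $0$ preserves regularity. Let $F_1,F_2$ be $F,\bar F$ in either order, and suppose that $v\mapsto\{x\mid v\in F_1(0,x)+N_C(x)\}$ is strongly metrically regular, with implicit function $\sigma$. For $(v,p,x)$ near the origin,

$$v\in F_2(p,x)+N_C(x)\iff x=\sigma\big(v+F_1(0,x)-F_2(p,x)\big).$$

The argument of $\sigma$ and its Jacobian in $x$ vanish at the origin, so the contraction principle applies. Thus regularity passes from $E^*$ to $\bar E^*$, from there to $\bar E_0$, and from $\bar E_0$ back to $E^*$. The first formula in (1.2) is immediate from (1.1). The second holds because $x=e^*(v,p)$ is $O(|(v,p)|)$ and satisfies $x=\bar e_0\big(v-\nabla_pF(0,0)p+o(|(p,x)|)\big)$. $\square$

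## 2 Passage to local optimality

Let $f$ be a $\mathcal C^2$ function on $\mathbb R^d\times\mathbb R^n$, with quadratic expansion $\bar f$ at $(0,0)$. Write

$$\bar z=-\nabla_xf(0,0),\qquad A=\nabla^2_{xx}f(0,0),$$

and assume the first-order condition $\bar z\in N_C(0)$. For $F=\nabla_xf$, denote the five mappings of Section 1 by $S^*,\bar S^*,S,\bar S,\bar S_0$. Thus $S^*(v,p)$ and $\bar S^*(v,p)$ are the sets of stationary points over $C$ of the objectives $f(p,x)-v\cdot x$ and $\bar f(p,x)-v\cdot x$.

**Definition 2.1** (strongly stable local optimality). *One of these mappings provides strongly stable local optimality, or briefly is stable, if it is strongly metrically regular with neighborhoods for which the implicit function always gives the unique minimizer over $C\cap X$ of the corresponding objective.*

Stability survives shrinking $X$ as before, and it survives fixing parameters at $0$. We call $f$ *fully stable* when $S^*$ is stable. For a function of $x$ alone we say *tilt stable*.

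**Theorem 2.2** (linearization with local optimality, [18, Theorem 2.2]). *If one of $S^*$, $\bar S^*$, $\bar S_0$ is stable, then all three are, and so are $S$ and $\bar S$.*

For the accompanying criterion we need only the definition of a coderivative [20]. A pair $(u,-w)$ is a *regular normal* to $\operatorname{gph}N_C$ at $(x,z)$ if

$$u\cdot(x'-x)-w\cdot(z'-z)\le o(|(x'-x,z'-z)|)\quad\text{for }(x',z')\in\operatorname{gph}N_C.$$

The relation $u\in D^*N_C(0|\bar z)(w)$ means that $(u,-w)$ is a limit of regular normals at points of the graph tending to $(0,\bar z)$.

**Definition 2.3** (strong second-order condition). *This is the condition*

$$w\cdot(Aw+u)>0\quad\text{whenever } u\in D^*N_C(0|\bar z)(w),\ w\ne0.\tag{2.1}$$

**Theorem 2.4** (criterion for stability, [18, Theorem 2.5]). *Condition (2.1) is necessary and sufficient for the stability of each of $S^*$, $\bar S^*$, $\bar S_0$. In particular it implies the stability of $S$ and $\bar S$.*

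Both theorems will come from one proximal mapping. Let $g(x)$ be a $\mathcal C^2$ function with $\nabla g(0)=-\bar z$. None of the properties above changes when $C$ is intersected with the closed unit ball. Nor do they change when the objective is multiplied by a positive constant, which multiplies $v$, $z$ and $u$ by the same constant. In the three lemmas below we therefore assume that

$$C\text{ is compact},\qquad |\nabla^2g|\le\tfrac12\ \text{ on } C.\tag{2.2}$$

Put $G=\nabla g+N_C$ and

$$R(y)=\operatorname*{argmin}_{x\in C}\big\{g(x)+\tfrac12|x-y|^2\big\}.$$

The function being minimized is strongly convex on $C$. So $R$ is single-valued on $\mathbb R^n$, and

$$x=R(y)\iff y-x\in G(x).\tag{2.3}$$

In particular $R(0)=0$. By (2.2) and the monotonicity of $N_C$, pairs in (2.3) satisfy $\Delta y\cdot\Delta x\ge\frac12|\Delta x|^2$, so $R$ is Lipschitz continuous with constant $2$. We say that $R$ *contracts* if it has a Lipschitz constant less than $1$ on some neighborhood of $0$.

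**Lemma 2.5** (from stability to contraction). *If $g$ is tilt stable, then*

$$\Delta v\cdot\Delta x\ge0\quad\text{for any two pairs }(x,v)\in\operatorname{gph}G\text{ near }(0,0),\tag{2.4}$$

*and $R$ contracts.*

**Proof.** For two such pairs $(x,v)$ and $(x',v')$, optimality gives

$$g(x)-v\cdot x\le g(x')-v\cdot x',\qquad g(x')-v'\cdot x'\le g(x)-v'\cdot x.$$

Adding these yields (2.4). Also $|\Delta x|\le\kappa|\Delta v|$, where $\kappa>0$ is a Lipschitz constant for the implicit function. For $y$ near $0$ these facts apply to $x=R(y)$ and $v=y-x$, so that

$$|\Delta y|^2=|\Delta x+\Delta v|^2\ge(1+\kappa^{-2})|\Delta x|^2.\qquad\square$$

**Lemma 2.6** (from contraction to stability). *If $R$ contracts, there is an $\varepsilon\in(0,\frac14)$ such that $g+h$ is fully stable for every $\mathcal C^2$ function $h(p,x)$ with $\nabla_xh(0,0)=0$ and $|\nabla^2_{xx}h(0,0)|\le\varepsilon$.*

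**Proof.** Let $\theta<1$ be a Lipschitz constant for $R$ near $0$, and choose $\varepsilon\in(0,\frac14)$ with $\theta(1+2\varepsilon)<1$. Near the origin $|\nabla^2_{xx}h|\le2\varepsilon$, so the contraction principle applies on a small closed ball $X$ to

$$T(v,p,x)=R\big(x+v-\nabla_xh(p,x)\big).$$

By (2.3), the fixed points of $T(v,p,\cdot)$ are exactly the stationary points over $C$ of $\varphi(x)=g(x)+h(p,x)-v\cdot x$. This proves strong metric regularity.

Fix $(v,p)$ near the origin, and let $x$ be any minimizer of $\varphi$ over the nonempty compact set $C\cap X$. Put $a=v-\nabla_xh(p,x)$ and $x'=R(x+a)=T(v,p,x)$. Then $x'\in C\cap X$. Comparing $x'$ with $x$ in the minimization defining $R(x+a)$, and applying Taylor's formula to $h$, we get

$$\begin{aligned}
g(x')&\le g(x)+a\cdot(x'-x)-\tfrac12|x'-x|^2,\\
h(p,x')-v\cdot x'&\le h(p,x)-v\cdot x-a\cdot(x'-x)+\varepsilon|x'-x|^2.
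\end{aligned}$$

The sum is $\varphi(x')\le\varphi(x)-(\frac12-\varepsilon)|x'-x|^2$, which forces $x'=x$. Thus every minimizer is the unique fixed point. $\square$

These two lemmas are enough for Theorem 2.2. The third brings in the second-order condition.

**Lemma 2.7** (normals in proximal coordinates). *Let $g$ be quadratic, with hessian $B$.*

(a) *If (2.1) holds with $B$ in place of $A$, then $R$ contracts.*

(b) *If (2.4) holds, then $w\cdot(Bw+u)\ge0$ whenever $u\in D^*N_C(0|\bar z)(w)$.*

**Proof.** By (2.3), the mapping $(x,z)\mapsto y=x+\nabla g(x)+z$ is a bijection from $\operatorname{gph}N_C$ onto $\mathbb R^n$, with $x=R(y)$. It is Lipschitz continuous in both directions and sends $(0,\bar z)$ to $0$. For vectors related by $b=w+Bw+u$, we have

$$u\cdot\Delta x-w\cdot\Delta z=b\cdot\Delta x-w\cdot\Delta y,\qquad w\cdot(Bw+u)=w\cdot b-|w|^2.$$

Hence $(u,-w)$ is a regular normal at the point corresponding to $y$ if and only if

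$$b\cdot[R(y+\eta)-R(y)]-w\cdot\eta\le o(|\eta|)\quad\text{as }\eta\to0.\tag{2.5}$$

(a) A Lipschitz mapping on an open ball is differentiable almost everywhere (Rademacher), and its least Lipschitz constant is the supremum of the norms of its Jacobians. So if $R$ does not contract, there are points of differentiability $y_i\to0$ and unit vectors $b_i$ such that $w_i=\nabla R(y_i)^{\mathsf T}b_i$ satisfies $1-1/i\le|w_i|\le2$. Each triple $(y_i,b_i,w_i)$ satisfies (2.5). A cluster point $(b,w)$ of $(b_i,w_i)$ then has $|w|\ge1=|b|$ and $u=b-w-Bw\in D^*N_C(0|\bar z)(w)$. But $w\cdot(Bw+u)=w\cdot b-|w|^2\le0$, contrary to the assumption.

(b) Suppose that (2.5) holds at some $y$ near $0$, and write $\xi=R(y+\eta)-R(y)$. For small $\eta$, (2.4) gives $(\eta-\xi)\cdot\xi\ge0$, that is, $|\eta-2\xi|\le|\eta|$. Therefore

$$(b-2w)\cdot\eta=b\cdot(\eta-2\xi)+2(b\cdot\xi-w\cdot\eta)\le|b||\eta|+o(|\eta|).$$

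Since the direction of $\eta$ is arbitrary, $|b-2w|\le|b|$, which says that $w\cdot b-|w|^2\ge0$. This is the desired inequality for regular normals near $(0,\bar z)$, and it passes to their limits. $\square$

**Joint proof of Theorems 2.2 and 2.4.** Put $q=\bar f(0,\cdot)$, so that stability of $\bar S_0$ is tilt stability of $q$. Normalize so that $C$ is compact and $|\nabla^2_{xx}f(0,\cdot)|\le\frac14$ on $C$. Then (2.2) holds for each $g$ used below.

*If $S^*$ or $\bar S^*$ is stable, so is $\bar S_0$.* For $\bar S^*$, fix $p=0$. If $S^*$ is stable, then $g=f(0,\cdot)$ is tilt stable, and Lemmas 2.5 and 2.6 apply with $h=q-g$.

*If $\bar S_0$ is stable, then (2.1) holds.* Lemmas 2.5 and 2.6 with $g=q$ show that $q-\frac\varepsilon2|\cdot|^2$ is tilt stable for some $\varepsilon\in(0,\frac14)$. Lemmas 2.5 and 2.7(b), applied to this function, give

$$w\cdot(Aw+u)\ge\varepsilon|w|^2\quad\text{whenever }u\in D^*N_C(0|\bar z)(w).\tag{2.6}$$

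*If (2.1) holds, then $S^*$ and $\bar S^*$ are stable.* Apply Lemma 2.7(a) to $g=q$, and then Lemma 2.6 with $h=f-q$ and with $h=\bar f-q$.

Finally, fixing $v=0$ gives the stability of $S$ and $\bar S$. $\square$

The uniform bound (2.6) also shows that (2.1) is equivalent to the curvature form of the condition, [18, (2.11)], a point for which [18] refers to [13].

The individual devices used here are known. The estimate in Lemma 2.5 is the one behind linear convergence of the proximal point algorithm [17]. Contraction of $R$ is a counterpart of local strong convexity of the Moreau envelope, studied in [14] and [7]. The descent inequality in Lemma 2.6 is standard for proximal gradient methods [1]. Fixed point arguments in the manner of [16] were applied to full stability of variational systems in [11] and [12], the latter also using proximal mappings. In Lemma 2.7 the coordinates are Minty's [10], and part (b) is a local form of [15, Theorem 2.1]. Part (a) is an elementary case of Mordukhovich's criterion [20, 9.40], and limits of derivatives likewise underlie the test for tilt stability in [6]. The simplification comes from combining contraction with descent in Lemma 2.6. That one lemma supplies optimality, dependence on $p$, the exchange of $f$ with $\bar f$, and the strictness in (2.1).

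## 3 Consequences for Nash equilibrium

Suppose that agent $k$, for $k=1,\dots,N$, minimizes a $\mathcal C^2$ function $f_k(p,x_k,x_{-k})$ over $x_k$ in a closed convex set $C_k\subset\mathbb R^{n_k}$, where $x_{-k}$ lists the other agents' decisions. In (1.1) take

$$C=C_1\times\dots\times C_N,\qquad F=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N).$$

We assume that $\bar z_k=-\nabla_{x_k}f_k(0,0)\in N_{C_k}(0)$ for all $k$. Then $E^*(v,p)$ consists of the points at which every agent is stationary for the objective $f_k-v_k\cdot x_k$. The mapping $\bar E^*$ has the same meaning for the quadratic expansions $\bar f_k$.

**Definition 3.1** (strongly stable local equilibrium, [18, Definition 3.3]). *One of the five equilibrium mappings is stable if it is strongly metrically regular, with $X=X_1\times\dots\times X_N$, in such a way that the following holds at every value $x$ of the implicit function: for each $k$, the point $x_k$ is the unique minimizer over $C_k\cap X_k$ of agent $k$'s corresponding objective with $x_{-k}$ held fixed.*

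It is asserted in [18, Theorem 3.4] that stability of $E^*$, of $\bar E^*$ and of $\bar E_0$ are equivalent, and that they imply stability of $E$ and $\bar E$.

Part of this is immediate. Fixing parameters takes stability from $E^*$ to $E$, and from $\bar E^*$ to $\bar E$ and $\bar E_0$. It also passes from $\bar E_0$ to $\bar E^*$, because in the quadratic game $p$ merely replaces $v$ by $v-\nabla_pF(0,0)p$, up to terms independent of the agent's own decision.

The remaining implications are obtained in [18] by applying the one-agent theorem to each agent. That requires each agent's own solution mapping to be stable, which Definition 3.1 does not ensure. With $A_k=\nabla^2_{x_kx_k}f_k(0,0)$, Theorem 2.4 identifies the missing hypothesis as

$$w\cdot(A_kw+u)>0\quad\text{whenever }u\in D^*N_{C_k}(0|\bar z_k)(w),\ w\neq0,\quad k=1,\dots,N.\tag{3.1}$$

**Theorem 3.2** (linearization of local Nash equilibrium). *Assume (3.1). Then each of $E^*$, $\bar E^*$, $\bar E_0$ is stable if and only if $\bar E_0$ is strongly metrically regular. In that case $E$ and $\bar E$ are stable too, and (1.2) holds.*

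**Proof.** Necessity follows from Theorem 1.2. Conversely, if $\bar E_0$ is strongly metrically regular, that theorem gives the implicit function $e^*$ and (1.2). By Theorem 2.4, each $f_k$ is fully stable in $x_k$ with $(p,x_{-k})$ as the parameter. Take the associated neighborhoods $X_k$ small enough that their product serves as $X$ for $E^*$.

For $(v,p)$ near the origin, $x=e^*(v,p)$ lies in $X$, and $(v_k,p,x_{-k})$ lies in agent $k$'s parameter neighborhood. Being stationary, $x_k$ is the value of that agent's implicit function, hence the unique minimizer over $C_k\cap X_k$. So $E^*$ is stable. The same argument applies to $\bar E^*$, and fixing parameters gives the rest. $\square$

Without (3.1), both directions fail. The next two examples have $N=2$ and no dependence on $p$. A related example, showing that a stationary point with bilinear coupling need not be a local Nash equilibrium, is [8, Example 2].

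**Example 3.3** ($E^*$ is stable, but $\bar E^*$, $\bar E_0$ and $\bar E$ are not). Let $C_k=\mathbb R$ and $f_k=x_1x_2+x_k^4$. The stationarity conditions are

$$x_2+4x_1^3=v_1,\qquad x_1+4x_2^3=v_2.$$

Their Jacobian at the origin is nonsingular, so $E^*$ is strongly metrically regular by the inverse function theorem. Each objective is strictly convex in the agent's own decision, so $E^*$ is stable. However, $\bar f_k=x_1x_2$ vanishes identically in $x_k$ when $x_{-k}=0$. In the quadratic game, uniqueness of the minimizers therefore fails already at $v=0$.

**Example 3.4** ($\bar E_0$ and $\bar E^*$ are stable, but $E^*$ and $E$ are not). Write $x_k=(t_k,r_k)\in\mathbb R^2$, and let

$$C_k=\{(t_k,r_k)\mid r_k\ge t_k^4\},\qquad f_k=r_k+t_1t_2-2t_k^4,\qquad\text{so that }\ \bar f_k=r_k+t_1t_2.$$

For $v_k=(\alpha_k,\beta_k)$ with $\beta_k<1$, agent $k$ in the quadratic game minimizes the linear function $(1-\beta_k)r_k+(t_{-k}-\alpha_k)t_k$ over $C_k$. Stationarity is then the same as optimality. By the strict convexity of $t^4$, the minimizer is unique and is characterized by

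$$r_k=t_k^4,\qquad 4(1-\beta_k)t_k^3+t_{-k}=\alpha_k.$$

The two equations for $(t_1,t_2)$ have a nonsingular Jacobian at the origin, so locally they determine $x$ as a smooth function of $v$. Thus $\bar E_0$ and $\bar E^*$ are stable.

In the original game with $v=0$ and $x_{-k}=0$, agent $k$'s objective equals $-t_k^4$ along the boundary of $C_k$. The origin is not even a local Nash equilibrium. This example would therefore remain a counterexample if uniqueness of the minimizers were dropped from Definition 3.1.

We finish by showing that no weaker condition on the quadratic expansions can replace (3.1) in passing from $\bar E_0$ to $E^*$.

**Theorem 3.5** (exactness of the added hypothesis). *Let $d\ge1$, and fix the sets $C_k$ and the expansions $\bar f_k$. Then $E^*$ is stable for every $\mathcal C^2$ game with these data if and only if $\bar E_0$ is strongly metrically regular and (3.1) holds.*

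**Proof.** In view of Theorems 1.2 and 3.2, only the necessity of (3.1) remains. The functions $f_k=\bar f_k-\frac12p_1|x_k|^2$ have the prescribed expansions, so their mapping $E^*$ is stable, say with neighborhoods $V\times P$ and $X$. Fix $p=(\varepsilon,0,\dots,0)\in P$ with $\varepsilon>0$ so small that $v^0=\nabla_pF(0,0)p$ is interior to $V$.

Fix $k$. Given $(x_k,z_k)\in\operatorname{gph}N_{C_k}$ near $(0,\bar z_k)$, set $(x_j,z_j)=(0,\bar z_j)$ for $j\ne k$, and put $v=F(p,x)+z$. Then $x\in X$ and $v$ is near $v^0$, so $x=e^*(v,p)$. Hence $x_k$ minimizes $x_k'\mapsto f_k(p,x_k',0)-v_k\cdot x_k'$ over $C_k\cap X_k$. Adding the optimality inequalities for two such pairs, as in Lemma 2.5, gives

$$0\le\Delta v_k\cdot\Delta x_k=\big[(A_k-\varepsilon I)\Delta x_k+\Delta z_k\big]\cdot\Delta x_k.$$

This is (2.4) for the set $C_k$ and the quadratic function with gradient $-\bar z_k$ at $0$ and hessian $A_k-\varepsilon I$. After the normalization (2.2), Lemma 2.7(b) yields $w\cdot(A_kw+u)\ge\varepsilon|w|^2$ for all $u\in D^*N_{C_k}(0|\bar z_k)(w)$, which proves (3.1). $\square$
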